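\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alt}[1]{\widetilde{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remk}{Remark}

\title{Learning Concepts in Superposition:\\ Identifiability from Three Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foundation models appear to encode concepts linearly, and to encode far more concepts than they have dimensions. The theory of learning concepts from filtered datasets covers only the first of these observations: it identifies $n$ linearly independent concepts from $n+2$ datasets when the filtering noise is Gaussian. We treat concepts in superposition and show that the number of datasets need not grow with the number of concepts. For an explicit class of non-Gaussian noise laws, three datasets determine a generic dictionary of arbitrarily many concepts as the unique smallest explanation of the data. This holds under arbitrary nonlinear mixing, with no independence or sparsity assumption. If the concepts span $r$ dimensions, then $r+2$ datasets also determine the value of every concept at every observation, and $r$ datasets never do. For a generic noise law, four datasets determine the dictionary together with the noise, against competing models of any size.
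\end{abstract}

\section{Introduction}

Interpreting a learned representation makes sense only if the concepts we read from it are properties of the data and not accidents of training. Two findings about foundation models indicate what a guarantee of this kind has to cover. The first is that concepts tend to be encoded linearly \cite{mikolov,park}. The second is \emph{superposition}: a model stores many more concepts than it has dimensions, so that the concept vectors are linearly dependent \cite{elhage}.

Rajendran, Buchholz, Aragam, Sch\"olkopf and Ravikumar \cite{rajendran} built an identifiability theory on the first finding. In their model a concept is a linear function of a latent representation, and a dataset for the concept arises by filtering a base dataset on a noisy reading of its value. They asked under which conditions concepts can be learned from such datasets. They proved that $n+2$ datasets suffice for $n$ concepts, provided that the concept vectors are linearly independent and the noise is Gaussian. The first condition excludes superposition. It also leaves the impression that every further concept costs a further dataset.

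We show that this impression is wrong. Let the observations be $X=f(Z)$, where the nonlinear map $f$ and the base distribution $p$ of $Z$ are unknown. Dataset $e$ has the latent distribution
\[
p^e(dz)\propto p(dz)\prod_{i\in S^e}q_e\big(\ip{a_i}{z}-b_{ei}\big),
\]
where $q_e$ is a noise density. The concept vectors $a_1,\dots,a_n$, the sets $S^e$ and the valuations $b_{ei}$ are unknown, and together we call them the \emph{dictionary}. The vectors span a space of dimension $r$, and $n$ may be arbitrarily large compared with $r$.

From the base dataset and two filtered datasets we obtain just two scalar log-odds functions, on a space without distinguished coordinates. For suitable non-Gaussian noise, these two functions determine the whole dictionary. The number of datasets needed to evaluate the concepts on every observation is then governed by $r$. For a million generic concepts in a thousand dimensions, three datasets determine the dictionary, and $1002$ determine all concept values. With Gaussian noise, no number of datasets that is independent of $n$ suffices. Gaussian noise is therefore an exceptional case of concept learning, much as it is for independent component analysis (ICA).

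Our contributions are the following.
\begin{enumerate}
\item We prove that three datasets identify a generic dictionary of any $n\ge r+2$ concepts, among dictionaries that are no larger, when the noise is known and its score satisfies a transcendence condition. Two datasets do not suffice.
\item For noise laws that satisfy no algebraic differential equation and have no periodic part, we remove both the knowledge of the noise and the size restriction, using four datasets.
\item We show that $r+2$ datasets identify the values of all concepts, which is optimal up to one dataset.
\end{enumerate}

\section{Related work}

\paragraph{Identifiability of concepts}
Our model is that of \cite{rajendran}. Duffy et al.\ \cite{duffy} removed one of its diversity assumptions and applied it to physical systems, again with independent concepts, Gaussian noise and $n+2$ datasets. We take from these two papers the idea of optimizing sums \cite{rajendran} and weighted sums \cite{duffy} of log-odds over the observation space. The frameworks of \cite{squires,yi} reduce identifiability to a rigidity question about log-odds, which must then be answered for each model. We answer it for linearly dependent concepts. Nonparametric concepts under diversity assumptions on classes are studied in \cite{zheng}.

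\paragraph{Number of environments}
The standard results for nonlinear ICA with auxiliary variables use a number of environments that is linear in the number of sources \cite{hyvarinen,khemakhem}. Lee et al.\ \cite{lee} obtain a logarithmic number in a model with interventions. Manring and Huang \cite{manring} exploit kinks in the source densities under analytic mixing. Our noise is smooth and our mixing is only continuous.

\paragraph{Superposition}
Guarantees for recovering superposed features usually assume that the features are sparse \cite{nelson,zhou}. In overcomplete ICA they are assumed to be independent, non-Gaussian and linearly mixed \cite{eriksson}. We place no such condition on the latent distribution. Non-Gaussianity enters only through the filter.

\paragraph{Techniques}
Comparing the tangent spaces of two explanations at a generic parameter is a familiar step in tensor decomposition \cite{chiantini} and rigidity theory \cite{connelly}. We combine it with the rigidity of Grassmannians \cite{chow,ochiai} and finish with the Darmois--Skitovich argument known from ICA \cite{comon}. For unknown noise we use Abel's elimination method from web geometry \cite{pereira} and field derivations, a standard tool in transcendence theory \cite{ax}. The new ingredient that connects these tools to concept learning is the algebraic independence result in Lemma~\ref{le:dense}.

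\section{Setup}

We follow \cite{rajendran}, but we allow dependent concept vectors and general noise.

\subsection{Generative model}

Observations lie in a space $\mathcal X$ and have the form $X=f(Z)$ with $Z\in\RR^d$.

\begin{assumption}[Mixing function and base distribution]\label{as:mix}
The map $f:\RR^d\to\mathcal X$ is a homeomorphism, and the base distribution $p$ of $Z$ has full support.
\end{assumption}

All models in this paper, true or competing, satisfy this assumption with the same $\mathcal X$. They therefore have the same $d$. We need neither a derivative of $f$ nor a density of $p$.

\begin{definition}[Dictionary]
A dictionary consists of nonzero, pairwise non-parallel vectors $a_1,\dots,a_n\in\RR^d$ called atoms, nonempty sets $S^1,\dots,S^m$ with union $[n]$, and valuations $b_{ei}\in\RR$ for $i\in S^e$. The family $(S^e)$ is its design. Its rank $r$ is the dimension of the span of the atoms. With $N=\sum_e|S^e|$, its size is the pair $(rn+N,\,N)$, and sizes are ordered lexicographically.
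\end{definition}

After a linear change of latent coordinates the atoms lie in $\RR^r\times\{0\}$, and we collect them as the rows of $A\in\RR^{n\times r}$. The first entry of the size counts the parameters in $(A,b)$, and the second only breaks ties. In particular, a dictionary of the same rank with at most $n$ atoms and at most $N$ valuations is no larger. ``Almost every'' refers to Lebesgue measure on $(A,b)\in\RR^{n\times r}\times\RR^N$, with the design fixed.

\subsection{Data distributions}

A probability density on $\RR$ is \emph{admissible} if it is positive, even and real analytic, and tends to $0$ at infinity. Environment $e$ has an admissible noise density $q_e$. We write $\ell_e=\ln q_e$ and call $g_e=\ell_e'$ the \emph{score}. The densities $q_e$ may all be equal.

\begin{definition}[Concept conditional distribution]
The base dataset $X^0$ is distributed as $f(Z)$ with $Z\sim p$. For $1\le e\le m$, the dataset $X^e$ is distributed as $f(Z)$ with $Z\sim p^e$, where
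\[
p^e(dz)\propto p(dz)\prod_{i\in S^e}q_e\big(\ip{a_i}{z}-b_{ei}\big).
\]
\end{definition}

As usual in identifiability theory, we identify a dataset with its distribution.

\begin{problem}
When do the $m+1$ datasets $X^0,\dots,X^m$ determine the dictionary, and when do they determine the concept values $\ip{a_i}{f^{-1}(x)}$?
\end{problem}

Labels, signs and affine latent coordinates cannot be observed. The following definition allows for these symmetries and no others.

\begin{definition}[Identifiability]\label{def:id}
Two models have the \emph{same dictionary} if there are a bijection $\pi$ between their atoms, signs $\varepsilon_i$, and an invertible affine map $T$ of $\RR^d$ such that $\alt S^e=\pi(S^e)$ and
\[
\ip{\alt a_{\pi(i)}}{Tz}-\alt b_{e\pi(i)}=\varepsilon_i\big(\ip{a_i}{z}-b_{ei}\big)
\qquad\text{for all $z$, $e$ and $i\in S^e$.}
\]
They have the \emph{same concept values} if $\pi$ and $\varepsilon$ can be chosen so that, in addition,
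\[
\ip{\alt a_{\pi(i)}}{\alt f^{-1}(x)}-\alt b_{e\pi(i)}=\varepsilon_i\big(\ip{a_i}{f^{-1}(x)}-b_{ei}\big)
\qquad\text{for all $x$, $e$ and $i\in S^e$.}
\]
\end{definition}

The dictionary tells us how many concepts there are, which linear relations they satisfy, and which of them each dataset fixes at which valuation. The concept values let us evaluate them on an observation.

\section{Main Results}

We work in the regime of superposition, with no upper bound on $n$.

\begin{assumption}[Superposition]\label{as:sup}
The true dictionary satisfies $m\ge2$, $r\ge2$ and $n\ge r+2$.
\end{assumption}

The Gaussian score is linear. Our condition on the noise excludes algebraic relations among the scores that act on the same atom.

\begin{assumption}[Transcendental scores]\label{as:trans}
For every atom $i$ there are numbers $\beta_e$ such that the function $t$ and the functions $g_e(t-\beta_e)$, for those $e$ with $i\in S^e$, are algebraically independent over $\RR$.
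\end{assumption}

This condition is easy to meet.

\begin{lemma}\label{le:examples}
Assumption~\ref{as:trans} holds in each of the following cases.
\begin{enumerate}[(i)]
\item The sets $S^e$ are disjoint and no $g_e$ is an algebraic function. The logistic law, the hyperbolic secant law, and all even finite Gaussian mixtures other than a single Gaussian have non-algebraic scores.
\item The design is arbitrary and $q_e(t)=\kappa_eq(\kappa_et)$, where $q$ has a non-algebraic score and $\kappa\in\RR_{>0}^m$ lies outside a null set.
\item The design is arbitrary and every $q_e$ is the same contaminated normal law $(1-\epsilon)\mathcal N(0,1)+\epsilon\mathcal N(0,\tau^2)$, with $0<\epsilon<1$ and $0<\tau\ne1$.
\end{enumerate}
\end{lemma}

Our main result needs no diversity condition on the design.

\begin{theorem}[Dictionary]\label{thm:main}
Fix a design and noise densities for which Assumptions~\ref{as:sup} and~\ref{as:trans} hold. For almost every $(A,b)$, and for all $f$ and $p$, the following is true. Every model that generates the same datasets, with the same noise densities and a dictionary of no larger size, has the same dictionary.
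\end{theorem}

\begin{remk}
The theorem applies with $m=2$, that is, with three datasets. The learner does not need to know $n$, $r$ or the design, because the true dictionary is the unique smallest one that fits. Since every atom must occur somewhere, a small $m$ means that datasets are filtered on many atoms at once. Designs with many datasets and few atoms in each are covered as well.
\end{remk}

For generic noise we can also dispense with knowledge of the noise and with the restriction on size.

\begin{assumption}[Generic noise]\label{as:generic}
All environments have the same noise density $q=e^{\ell}$. The functions $\ell',\ell'',\ell''',\dots$ are algebraically independent over $\RR$, and none of them is periodic.
\end{assumption}

\begin{lemma}\label{le:perturb}
Let $q_0$ be admissible, let $\eta>0$, and let $\epsilon_k$ be independent and uniform on $[0,\eta2^{-k}]$. Then $q(t)\propto q_0(t)\exp\big(\sum_{k\ge1}\epsilon_k\cos(t/k)\big)$ satisfies Assumption~\ref{as:generic} almost surely.
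\end{lemma}

\begin{theorem}[Unknown noise]\label{thm:unknown}
Suppose that Assumptions~\ref{as:sup} and~\ref{as:generic} hold and that at least $r$ atoms each occur in three or more of the sets $S^e$. For almost every $(A,b)$, and for all $f$ and $p$, the following is true. If a model with a dictionary of any size and any common admissible noise density $\alt q$ generates the same datasets, then $q(t)=\lambda\alt q(\lambda t)$ for some $\lambda>0$. After its atoms and valuations are divided by $\lambda$, it has the same dictionary.
\end{theorem}

This theorem applies with $m=3$, that is, with four datasets.

We turn to the concept values. Let $\nu$ be the \emph{matching number} of the design: the largest number of environments from which one can pick distinct atoms, one from each.

\begin{theorem}[Concept values]\label{thm:values}
Fix a design and admissible noise densities.
\begin{enumerate}[(a)]
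\item If $\nu\ge r+1$, then for almost every $(A,b)$, and for all $f$ and $p$, every model with the same noise, dictionary and datasets has the same concept values.
\item If $\nu\le r-1$, then for every model there is another with the same noise, dictionary and datasets, but without the same concept values.
\end{enumerate}
\end{theorem}

Combining part (a) with Theorem~\ref{thm:main} or Theorem~\ref{thm:unknown}, we find that $r+2$ datasets can identify any number of concepts together with their values. Since $\nu\le m$, part (b) shows that $r$ datasets cannot. Theorem~\ref{thm:main} is also sharp in the following two respects.

\begin{proposition}\label{pr:limits}
\begin{enumerate}[(a)]
\item If $m=1$ and $\ell_1$ is strictly concave, then the datasets of any model can be generated with every other dictionary of the same rank.
\item If the noise is Gaussian, $r\ge2$ and $rn+N>m\binom{r+2}{2}+r(r+1)$, then for almost every $(A,b)$ a different dictionary of the same size generates the same datasets.
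\end{enumerate}
\end{proposition}

All proofs are in Appendix~\ref{app}. The idea behind Theorem~\ref{thm:main} is as follows. For positive weights $\xi$, let $h(\xi)$ be the maximum of the $\xi$-weighted sum of the log-odds. This function is observable and does not involve $f$. A dictionary is essentially an affine $r$-plane in $\RR^n$, and the derivative of $h(\xi)$ with respect to this plane is a matrix of rank one. As $\xi$ varies, these matrices are Zariski dense among all matrices of rank one. This holds even for $m=2$, when the maximizers only trace out a curve. If generic dictionaries had competitors, the map from a dictionary to its competitor would therefore be a local map of a Grassmannian that preserves rank one. Such maps come from projective transformations, and the only ones compatible with the log-odds are the symmetries of Definition~\ref{def:id}.

\section{Conclusion}

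Linear concepts remain identifiable in superposition. Under the noise laws considered here, a constant number of datasets determines the dictionary, and the number needed for the concept values is set by the rank and not by the number of concepts.

Several cases remain open. We do not treat $n\le r+1$, the borderline $\nu=r$, or non-Gaussian laws with algebraic scores such as Student's $t$. Logistic noise with shared atoms is covered for almost all widths, but not when all widths are equal. Finally, our results concern exact distributions. Proposition~\ref{pr:limits} suggests that estimation becomes ill-conditioned as the noise approaches a Gaussian, and it would be valuable to know how the number of samples trades off against the number of datasets.

\appendix

\section{Proofs of the main results}\label{app}

Appendix~\ref{app:tools} fixes notation and states the results we cite. Appendix~\ref{app:dense} proves the algebraic independence lemma on which Theorems~\ref{thm:main} and~\ref{thm:unknown} rest. The three theorems and the remaining statements follow in order.

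\subsection{Notation and tools}\label{app:tools}

From now on $z\in\RR^r$ denotes the first $r$ latent coordinates. The log-odds and their weighted maximum are
\[
G^e(z)=\ln\frac{dp^e}{dp}=c_e+\sum_{i\in S^e}\ell_e\big(\ip{a_i}{z}-b_{ei}\big),
\qquad
h(\xi)=\max_z\ip{\xi}{G(z)},\quad \xi\in\RR^m_{>0},
\]
where the $c_e$ are normalizing constants. Each $\ell_e$ is bounded above and tends to $-\infty$. Hence the maximum is attained, and the maximizers stay bounded when $(A,b,\xi)$ ranges over a compact set on which $A$ has rank $r$. For the same reason $g_e'<0$ on some interval, and $g_e$ is not periodic.

Define $s_e,\sigma\in\RR^n$ and a diagonal matrix $\Delta$ by
\[
s_{ei}=g_e\big(\ip{a_i}{z}-b_{ei}\big),\qquad
\sigma=\sum_e\xi_es_e,\qquad
\Delta_{ii}=\sum_{e:\,i\in S^e}\xi_e\,g_e'\big(\ip{a_i}{z}-b_{ei}\big),
\]
with $s_{ei}=0$ for $i\notin S^e$. The gradient of $\ip{\xi}{G}$ is $A^\top\sigma$ and its Hessian is $H=A^\top\Delta A$. For each atom we fix an environment $e(i)$ with $i\in S^{e(i)}$. Objects of a competing model carry a tilde.

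We use three classical facts.

\begin{enumerate}[(F1)]
\item Call a set or map \emph{definable} if it is given by a first-order formula in polynomials and restrictions of analytic functions to compact boxes. A definable set of positive measure has interior points. A definable family of nonempty sets has a definable selection. A definable map on an open set is analytic on a dense open subset. A definable set whose fibers over a $k$-dimensional base have dimension at most $l$ has dimension at most $k+l$. See \cite{dries}, for the structure $\RR_{\mathrm{an}}$.

\item A nonempty compact real analytic set of dimension $k$ has $H_k(\,\cdot\,;\mathbb Z/2)\ne0$ \cite{borel}. If it is contractible, it is therefore a point.

\item Let $k,l\ge2$. The cotangent space at $W$ of the Grassmannian of $k$-dimensional subspaces of $\RR^{k+l}$ is $W^\perp\otimes W$. Let $\psi$ be an analytic diffeomorphism between connected open subsets of this Grassmannian, and suppose that at every point the complexification of $d\psi^\top$ preserves the set of rank one tensors. Then there is $T\in GL_{k+l}(\RR)$ such that either $\psi(W)=TW$ for all $W$, or $k=l$ and $\psi(W)=T(W^\perp)$ for all $W$.
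\end{enumerate}

Fact (F3) is the real form of a theorem of Ochiai. Indeed, by \cite{marcus} a linear map that preserves rank one has the form $X\mapsto PXQ$ or $X\mapsto PX^\top Q$, so $d\psi$ also preserves rank one. By the identity theorem, so does the differential of a local holomorphic extension of $\psi$. Ochiai's theorem \cite{ochiai} (see also \cite{mok}) says that such a local biholomorphism extends to an automorphism of the complex Grassmannian. By \cite{chow} the automorphisms have the two stated forms, with a complex $T$ that is unique up to a scalar. Our automorphism commutes with complex conjugation, so $T$ can be scaled to be real.

\subsection{Algebraic independence along the maximizers}\label{app:dense}

\begin{lemma}\label{le:curves}
Under Assumption~\ref{as:trans}, for almost every $t\in\RR^N$ and every atom $i$, the function $u$ and the functions $g_e(t_{ei}+u)$ with $i\in S^e$ are algebraically independent. Under Assumption~\ref{as:generic}, the same holds for $u$ and all $\ell^{(k)}(t_{ei}+u)$ with $i\in S^e$ and $k\ge1$. In particular, Assumption~\ref{as:generic} implies Assumption~\ref{as:trans}.
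\end{lemma}

\begin{proof}
Take finitely many distinct monomials in these functions. They are linearly independent if their Wronskian in $u$ is not identically zero. The Wronskian is analytic in $(u,t)$, and there are countably many lists of monomials. So it suffices to show that it is not the zero function of $(u,t)$.

Under Assumption~\ref{as:trans} this follows by taking $t_{ei}=-\beta_e$. Under Assumption~\ref{as:generic}, first replace $\ell(t_{ei}+u)$ by a differential indeterminate $y_e$. The monomials are then linearly independent over the field of constants $\QQ$, so their Wronskian is a nonzero polynomial in $u$ and the $y_e^{(k)}$, $k\ge1$. It stays nonzero when we substitute back, because $u$ and the arguments $t_{ei}+u$ are independent variables and the derivatives of $\ell$ are algebraically independent.
\end{proof}

The next lemma says that a branch of critical points satisfies no polynomial relation beyond the $r$ equations $A^\top\sigma=0$ that define it.

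\begin{lemma}\label{le:dense}
Let Assumptions~\ref{as:sup} and~\ref{as:trans} hold. For almost every $(A,b,\xi^0)$, every critical point $z^0$ of $\ip{\xi^0}{G}$ has the following properties.
\begin{enumerate}[(a)]
\item The matrix $H$ is invertible, and $s_1$ and $\sigma$ are linearly independent.
\item Let $z(\xi)$ be the analytic branch of critical points with $z(\xi^0)=z^0$. Along it, the following functions of $\xi$ are algebraically independent over $\RR$: the coordinates of $\xi$, the coordinates of $z$, and all $s_{ei}$ with $i\in S^e$ except $s_{e(1)1},\dots,s_{e(r)r}$.
\item Under Assumption~\ref{as:generic}, the list in (b) can be extended by all $\ell^{(k)}(\ip{a_i}{z}-b_{ei})$ with $i\in S^e$ and $k\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: The space of critical points.}
Replace $b$ by the variables $t_{ei}=\ip{a_i}{z^0}-b_{ei}$. The values $s_e^0$, $\sigma^0$ and $\Delta$ at $(\xi^0,z^0)$ depend only on $(t,\xi^0)$, and $z^0$ is critical exactly when $A^\top\sigma^0=0$.

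For fixed $\xi^0$, the $n$ equations $\sigma^0_i=0$ are nontrivial and involve disjoint groups of the variables $t$. The configurations $(t,\xi^0,A,z^0)$ with $\sigma^0=0$ thus have dimension at most $(N-n)+m+nr+r$. This is less than the dimension $N+m+nr$ of the space of $(A,b,\xi^0)$, so we may ignore them. The other critical configurations form the manifold $\mathcal C\times\RR^r$, where
\[
\mathcal C=\{(t,\xi^0,A):\ \sigma^0\ne0,\ A^\top\sigma^0=0\}.
\]
This manifold has dimension exactly $N+m+nr$, so its smooth map to $(A,b,\xi^0)$ sends null sets to null sets. The claims are invariant under translations of $z$. It therefore suffices to prove them for $z^0=0$ and almost every point of $\mathcal C$.

\medskip\noindent\textbf{Step 2: Conditions that hold almost everywhere.}
Put $u'=-AH^{-1}A^\top s_1^0$. We claim that almost everywhere on $\mathcal C$,
\begin{equation}\label{eq:generic}
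\det H\ne0,\qquad s_1^0\wedge\sigma^0\ne0,\qquad \ip{u'}{s_1^0}\ne0,\qquad (s_1^0+\Delta u')\wedge\sigma^0\ne0.
\end{equation}
Substitute $A=(|\sigma^0|^2I-\sigma^0\sigma^{0\top})B$ with a free matrix $B$, and clear denominators. The conditions then say that certain analytic functions of $(t,\xi^0,B)$, on a connected domain, do not vanish. So it suffices to find one point of $\mathcal C$ at which they all hold.

Choose every $t_{ei}$ in an interval where $g_e'<0$. Then $\Delta$ is negative definite, and the entries $s^0_{ei}$ vary independently over open intervals. The sets $S^1$ and $\bigcup_{e\ge2}S^e$ are nonempty and cover $[n]$, so we can pick $i$ in the first and $j\ne i$ in the second. The $(i,j)$ minor of $(s_1^0,\sigma^0)$ is a nonzero polynomial in the $s^0_{ek}$. Hence we can arrange that $\Pi=\mathrm{span}(s_1^0,\sigma^0)$ is a plane.

Since $\sigma^{0\top}\Delta^{-1}\sigma^0\ne0$, the plane $\Delta^{-1}\Pi$ meets $(\sigma^0)^\perp$ in a line. Since $n-1>r$, there is an $r$-dimensional subspace of $(\sigma^0)^\perp$ that does not contain this line and is not orthogonal to $s_1^0$. Take it as the column space of $A$. Then $H$ is negative definite and $\ip{u'}{s_1^0}>0$. The vector $u'$ is nonzero and lies in the column space, so $\Delta u'\notin\Pi$. This proves \eqref{eq:generic}, and with it (a).

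\medskip\noindent\textbf{Step 3: A relation would depend polynomially on the atoms.}
By Fubini's theorem we may fix $t$ such that Lemma~\ref{le:curves} applies, all $s^0_{ei}$ with $i\in S^e$ are nonzero, and \eqref{eq:generic} holds almost everywhere on the fiber of $\mathcal C$ over $t$. Outside the null set where $\sigma_n^0=0$, we can solve $A^\top\sigma^0=0$ for $a_n$. The fiber is thus parametrized rationally by $\omega=(\xi^0,a_1,\dots,a_{n-1})$.

Let $x(\omega,\xi)$ be the list of functions in (b). For (c), append the derivatives of orders $2,\dots,K$ for an arbitrary fixed $K$, and call these entries $y$. The branch solves
\[
\sum_e\sum_{i\in S^e}\xi_e\,g_e\big(t_{ei}+\ip{a_i}{z}\big)\,a_i=0.
\]
Because $t$ is fixed, the Taylor coefficients of this equation at $(\xi^0,0)$ are rational functions of $\omega$. By the implicit function theorem, so are the Taylor coefficients of $x(\omega,\cdot)$ at $\xi^0$.

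The relations of degree at most $D$ among the entries of $x(\omega,\cdot)$ therefore form the kernel of a matrix with finitely many columns and with entries in the field $\RR(\omega)$. If this matrix has full column rank over $\RR(\omega)$ for every $D$, then for almost every $\omega$ there is no relation, and we are done. Otherwise a kernel vector gives a nonzero polynomial $P$ such that
\begin{equation}\label{eq:relation}
P\big(\omega,x(\omega,\xi)\big)=0
\end{equation}
whenever $\sigma_n^0\det H\ne0$ and $\xi$ is near $\xi^0$. We show that this is impossible.

\medskip\noindent\textbf{Step 4: Letting the atoms vary.}
Treat the $s_{ei}$ with $i\in S^e$, and $y$, as free variables. Keep the notation $\sigma=\sum_e\xi_es_e$, and consider
\[
\mathcal Y=\{(\xi^0,A,\xi,z,s,y):\ A^\top\sigma^0=0,\ A^\top\sigma=0\}.
\]
We restrict to the part where $\xi>0$, $\sigma_n^0\ne0$, and $a_1,\dots,a_r$ are independent. There $A^\top\sigma=0$ can be solved for the $r$ entries of $s$ omitted in (b), so $(\omega,x)$ are rational coordinates on $\mathcal Y$. Let $\rho$ be the map on $\mathcal Y$ with value $(u,s,y)$, where $u=Az$, and put
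\[
\Gamma=\{(u,s,y):\ s_{ei}=g_e(t_{ei}+u_i),\ y_{eik}=\ell^{(k)}(t_{ei}+u_i)\}.
\]
The set $\Gamma$ is a product of $n$ analytic curves. By Lemma~\ref{le:curves}, every nonempty open piece of it is Zariski dense in its ambient space.

Fix an $\omega$ that satisfies \eqref{eq:generic} and the restrictions above. By the uniqueness in the implicit function theorem, the points of $\rho^{-1}(\Gamma)$ near $(\omega,x(\omega,\xi^0))$ are the points $(\omega',x(\omega',\xi'))$. So $P$ vanishes on them by \eqref{eq:relation}.

Take $\xi=\xi^0+(\epsilon,0,\dots,0)$ with a small $\epsilon\ne0$. We claim that $\rho$ is a submersion at $(\omega,x(\omega,\xi))$. At this point
\[
u=\epsilon u'+O(\epsilon^2),\qquad \sigma=\sigma^0+\epsilon(s_1^0+\Delta u')+O(\epsilon^2).
\]
By \eqref{eq:generic} we have $z\ne0$, the vectors $\sigma$ and $\sigma^0$ are independent, and both $\ip{u}{s_1}$ and $\ip{u}{s_1^0}$ are nonzero. Given $(\dot u,\dot s,\dot y)$, we look for a tangent vector above it with $\dot z=0$. We must solve
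\[
\dot Az=\dot u,\qquad \dot A^\top\sigma=-A^\top\dot\sigma,\qquad \dot A^\top\sigma^0=-A^\top\dot\sigma^0,
\]
where $\dot\sigma=\sum_e(\dot\xi_es_e+\xi_e\dot s_e)$ and $\dot\sigma^0=\sum_e\dot\xi^0_es^0_e$. In suitable bases this prescribes one column and two rows of $\dot A$. It is solvable when the two shared entries agree, that is, when
\[
\ip{\sigma}{\dot u}+\ip{u}{\dot\sigma}=0,\qquad \ip{\sigma^0}{\dot u}+\ip{u}{\dot\sigma^0}=0.
\]
The first equation can be met by the choice of $\dot\xi_1$ and the second by the choice of $\dot\xi^0_1$. This proves the claim.

Complete $\rho$ by linear functions $v=(v_1,\dots,v_j)$ of $(\omega,x)$ to a diffeomorphism $(\rho,v)$ on a small ball around this point. This map is semialgebraic. The image of $\{P=0\}$ is a semialgebraic set with empty interior, so it lies in a proper algebraic set. But it contains an open piece of $\Gamma\times\RR^j$, which is Zariski dense. This contradiction proves (b) and (c).
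\end{proof}

We can now remove the mixing function from the problem.

\begin{lemma}\label{le:obs}
Let Assumptions~\ref{as:sup} and~\ref{as:trans} hold. For almost every $(A,b)$, every model with admissible noise that generates the same datasets satisfies $\alt h=h$ and $\alt r=r$.
\end{lemma}

\begin{proof}
In either model, the density of $X^e$ with respect to $X^0$ is a continuous function on $\mathcal X$. Since $X^0$ has full support, the two functions agree everywhere. Maximizing weighted sums of their logarithms gives $\alt h=h$.

By Lemma~\ref{le:dense}(a) there is a $\xi$ for which the set $K\subset\RR^r$ of maximizers is finite. The set of maximizers in $\mathcal X$ is homeomorphic both to $K\times\RR^{d-r}$ and to $\alt K\times\RR^{d-\alt r}$, where $\alt K$ is a compact real analytic set. Each component of $\alt K$ is thus contractible, and by (F2) it is a point. Invariance of dimension gives $\alt r=r$.
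\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: Dictionaries as affine planes.}
Put $u_i=\ip{a_i}{z}-b_{e(i)i}$ and $\beta_{ei}=b_{ei}-b_{e(i)i}$. As $z$ varies, $u$ ranges over an affine $r$-plane $L\subset\RR^n$, and
\[
h(\xi)=\max_{u\in L}\ip{\xi}{\Phi(u)},\qquad \Phi^e(u)=c_e+\sum_{i\in S^e}\ell_e(u_i-\beta_{ei}).
\]
We treat $c$ as a free parameter and write $\theta=(L,\beta,c)$. The pair $(\beta,c)$ has $k=N-n+m$ free entries, so the manifold $\Theta$ of all $\theta$ has dimension
\begin{equation}\label{eq:dim}
(r+1)(n-r)+k=rn+N+m-r(r+1).
\end{equation}
Call $\theta$ and $\alt\theta$ \emph{equivalent} if some map $\alt u_{\pi(i)}=\varepsilon_iu_i+v_i$, with a bijection $\pi$ and signs $\varepsilon_i$, carries $L$ onto $\alt L$ and satisfies $\alt S^e=\pi(S^e)$ and $\alt u_{\pi(i)}-\alt\beta_{e\pi(i)}=\varepsilon_i(u_i-\beta_{ei})$. This condition is semialgebraic, and it implies that the dictionaries are the same.

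Call $\theta$ \emph{bad} if some inequivalent $\alt\theta$, of rank $r$ and of no larger size, has $\alt h=h$. Badness does not depend on $c$, and $(A,b)\mapsto(L,\beta)$ is a submersion where $A$ has rank $r$. By Lemma~\ref{le:obs} it suffices to show that the bad set is null. Suppose that it is not.

There are finitely many competing designs, and the parameter manifolds are covered by countably many compact coordinate boxes. So for one design and one pair of boxes, the set of $\theta$ in the first box with an inequivalent $\alt\theta$ in the second such that $\alt h=h$ on $[1,2]^m$ is not null. This set is definable, because the maximizers are uniformly bounded. By (F1) we obtain open boxes $U\subset\Theta$ and $V\subset[1,2]^m$, an analytic map $\Psi:U\to\alt\Theta$ with $\Psi(\theta)$ never equivalent to $\theta$, and analytic maximizers $u(\theta,\xi)$ and $\alt u(\theta,\xi)$ of the two models, such that
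\begin{equation}\label{eq:same}
\ip{\xi}{\Phi_\theta(u(\theta,\xi))}=\ip{\xi}{\alt\Phi_{\Psi(\theta)}(\alt u(\theta,\xi))}\qquad\text{on }U\times V.
\end{equation}

\paragraph{Step 2: The derivative has rank one.}
Identify $L$ with the $(r+1)$-dimensional subspace $W=\mathrm{span}\{(w,1):w\in L\}$ of $\RR^{n+1}$. At a maximizer $u$, put
\[
\hat u=(u,1)\in W,\qquad \hat\sigma=(\sigma,-\ip{\sigma}{u})\in W^\perp.
\]
When we differentiate \eqref{eq:same}, the motion of a maximizer within its plane contributes nothing. The derivative in $\xi$ gives
\begin{equation}\label{eq:phi}
\Phi_\theta(u)=\alt\Phi_{\Psi(\theta)}(\alt u).
\end{equation}
The derivative in $\theta$ gives
\begin{equation}\label{eq:cov}
\alpha(\theta,\xi)=d\Psi_\theta^\top\,\alt\alpha(\theta,\xi),\qquad
\alpha=\big(\hat\sigma\otimes\hat u,\ (-\xi_es_{ei})_{e\ne e(i)},\ \xi\big),
\end{equation}
where $\alt\alpha$ is the same expression for the competitor. The three blocks are the derivatives in $L$, $\beta$ and $c$.

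If we write $L$ as a graph over its first $r$ coordinates, the first block is the matrix $(\sigma_{r+1},\dots,\sigma_n)^\top(u_1,\dots,u_r,1)$. By Lemma~\ref{le:dense}(b), for almost every $\theta$ the functions $\sigma_{r+1},\dots,\sigma_n$, the functions $u_1,\dots,u_r$, and the entries of the last two blocks are algebraically independent on $V$. Hence $\{\alpha(\theta,\xi):\xi\in V\}$ is Zariski dense in the cone
\[
\mathcal K=\mathcal R\times\mathbb C^k,
\]
where $\mathcal R$ is the variety of complex $(n-r)\times(r+1)$ matrices of rank at most one. The cone $\mathcal K$ is irreducible, spans the complexified cotangent space, and has codimension $r(n-r-1)$.

\paragraph{Step 3: The competitor map preserves rank one.}
By \eqref{eq:cov}, the map $d\Psi_\theta^\top$ is onto for almost every $\theta$. So \eqref{eq:dim} gives $r\alt n+\alt N\ge rn+N$. Since the competitor is no larger, equality holds and $\alt N\le N$, which means $\alt n\ge n$. After shrinking $U$, the map $\Psi$ is a diffeomorphism onto its image.

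The covectors $\alt\alpha$ lie in the corresponding cone $\alt{\mathcal K}$. By Zariski density, $(d\Psi_\theta^\top)^{-1}\mathcal K\subset\alt{\mathcal K}$ for almost every $\theta$, and by continuity for all $\theta\in U$. Comparing codimensions gives $\alt n\le n$. Therefore $\alt n=n$, and by irreducibility the inclusion is an equality.

Because $n-r\ge2$ and $r+1\ge2$, the translations that preserve $\mathcal K$ are exactly those in $\{0\}\times\mathbb C^k$. So $d\Psi^\top$ preserves this subspace, which says that $(\alt\beta,\alt c)$ does not depend on $L$. The map induced on the quotient by this subspace is the transposed differential of $\psi:L\mapsto\alt L$, and it preserves $\mathcal R$.

Fix a point $(L_0,\beta,c,\xi^0)\in U\times V$ at which Lemma~\ref{le:dense}(a) holds, and let $u^0$ be its maximizer. From now on $(\beta,c)$ is fixed, and so are $\Phi$ and $\alt\Phi$. By (F3), near $L_0$ we have $\psi(W)=TW$ or $\psi(W)=T(W^\perp)$. The first map carries the covector $\hat\sigma\otimes\hat u$ to $T^{-\top}\hat\sigma\otimes T\hat u$, and the second carries it to $-T^{-\top}\hat u\otimes T\hat\sigma$. As $\sigma\ne0$, equation \eqref{eq:cov} yields, respectively,
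\begin{equation}\label{eq:cases}
(\alt u,1)\propto T\hat u\qquad\text{or}\qquad(\alt u,1)\propto T\hat\sigma.
\end{equation}

Every pair $(u,\xi)\in\RR^n\times\RR^m$ near $(u^0,\xi^0)$ occurs here. To see this, choose a plane $L$ near $L_0$ that passes through $u$ and is orthogonal to $\sigma(u,\xi)$. Then $u$ is a critical point on $L$, and since $H$ is invertible it is the only one near $u^0$. Thus \eqref{eq:phi} and \eqref{eq:cases} hold on a full neighborhood of $(u^0,\xi^0)$.

\paragraph{Step 4: Only the trivial symmetries remain.}
We use twice that $\sum_e\alt\Phi^e(\alt u)\to-\infty$ as $|\alt u|\to\infty$.

Consider the second case of \eqref{eq:cases}. Fix $u=u^0$ and vary $\xi_1$. Since $s_1$ and $\sigma$ are independent, $\alt u$ traces out a nondegenerate line segment. By \eqref{eq:phi}, the analytic map $\alt\Phi$ is constant on this segment and hence on the whole line. This is impossible.

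So $\alt u=(Mu+v)/\mu(u)$ is a projective transformation, with an affine denominator $\mu$. Suppose that $\mu$ is not constant. By analyticity, \eqref{eq:phi} extends to an open half-space bounded by $\{\mu=0\}$. As $u$ approaches a boundary point, $|\alt u|\to\infty$ because $T$ is invertible, while $\Phi(u)$ stays bounded. This is impossible as well.

Hence $\Phi(u)=\alt\Phi(Mu+v)$ on $\RR^n$ for an invertible matrix $M$. For $i\ne i'$, the mixed derivative gives
\[
\sum_{j\in\alt S^e}M_{ji}M_{ji'}\,\ell_e''(\alt u_j-\alt\beta_{ej})=0.
\]
The $\alt u_j$ are independent variables, and $\ell_e''$ is not constant by Assumption~\ref{as:trans}. So $M_{ji}M_{ji'}=0$ for all $j$, and $\alt u_{\pi(i)}=\lambda_iu_i+v_{\pi(i)}$ for a permutation $\pi$ and numbers $\lambda_i\ne0$.

Separating variables gives $\alt S^e=\pi(S^e)$. For $i\in S^e$ write $x=u_i-\beta_{ei}$ and $\alt u_{\pi(i)}-\alt\beta_{e\pi(i)}=\lambda_ix+\tau$. Then $\ell_e(x)-\ell_e(\lambda_ix+\tau)$ is constant, and comparing suprema shows that the constant is $0$. Integrating $q_e(x)=q_e(\lambda_ix+\tau)$ gives $\lambda_i=\pm1$. Since $q_e$ is even and not periodic, $\tau=0$. Thus $\Psi(\theta)$ is equivalent to $\theta$, contrary to the choice of $\Psi$. \qed

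\subsection{Proof of Theorem~\ref{thm:unknown}}

The competitor now has infinitely many parameters, so we cannot count dimensions. Instead we perturb a single high Taylor coefficient of the true noise and ask how the competitor can follow. We need a version of Abel's elimination. Let $\mathbb F$ be the fraction field of the ring of formal power series $\RR[[\xi-\xi^0]]$.

\begin{lemma}\label{le:abel}
Let $u\ne0$ and $v_1,\dots,v_J$ be power series without constant term, where the $v_j$ need not be distinct. Let $w,w_1,\dots,w_J\in\mathbb F$ with $w\ne0$, and suppose that
\[
wu^K\in\sum_jw_j\,\RR[[v_j]]\qquad\text{for infinitely many }K.
\]
\begin{enumerate}[(a)]
\item There is a $j$ with $w_j\ne0$, $v_j\ne0$ and $du\wedge dv_j=0$.
\item If all $w_j$ equal $1$, then $du\wedge dw=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose not, and discard the terms with $w_j=0$. For each $j$ there is a vector field $X_j$ with coefficients in $\mathbb F$ such that $X_jv_j=0$ and $X_ju=1$. The operator $X_1-(X_1w_1)/w_1$ annihilates $w_1\RR[[v_1]]$. It maps every other term with $v_j=v_1$ into one term of the same kind, and every remaining term into a sum of two terms with the same $v_j$. After finitely many such steps $v_1$ has disappeared. We treat the other $v_j$ in turn.

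We obtain an operator $D$, independent of $K$, that annihilates the right-hand side. It is a product of $l$ factors $X+\phi$ with $Xu=1$ and $\phi\in\mathbb F$. Now $u^{-K}D(wu^K)$ is a polynomial in $K$ over $\mathbb F$ with leading coefficient $wu^{-l}\ne0$. It cannot vanish for infinitely many $K$.

(b) Let $X$ be any vector field with $Xu=0$. Then $(Xw)u^K\in\sum_j(Xv_j)\RR[[v_j]]$, and $Xv_j=0$ whenever $du\wedge dv_j=0$. Part (a) forces $Xw=0$.
\end{proof}

\paragraph{Step 1: Derivations that move one Taylor coefficient.}
Take $(A,b)$ such that Lemma~\ref{le:obs} holds, Lemma~\ref{le:dense} holds for almost every $\xi^0$, and any $r$ atoms are independent. Given a competitor, (F1) provides a ball of weights on which both models have analytic maximizers $z(\xi),\alt z(\xi)\in\RR^r$. Differentiating $h=\alt h$ gives
\begin{equation}\label{eq:G}
G(z(\xi))=\alt G(\alt z(\xi)).
\end{equation}
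In this proof we write $u_i=\ip{a_i}{z(\xi)}$ and $\alt u_j=\ip{\alt a_j}{\alt z(\xi)}$. By Lemma~\ref{le:dense}, almost every $\xi^0$ in the ball has the following properties:
\begin{itemize}
\item $H$ is invertible at $\xi^0$;
\item every $u_i$, and every nonconstant $\alt u_j$, has nonzero differential at $\xi^0$;
\item the numbers $\ell^{(K)}(u_i(\xi^0)-b_{ei})$ with $i\in S^e$ and $K\ge2$ are algebraically independent over $\QQ$.
\end{itemize}
Fix such a point and translate both latent spaces so that $z(\xi^0)=\alt z(\xi^0)=0$. Write $\ell(x-b_{ei})=\sum_K\gamma_{eiK}x^K$.

Let $E$ be any finite set of reals that contains the entries of $\xi^0,A,\alt A,c,\alt c$ and all $\gamma_{ei0},\gamma_{ei1}$. The transcendence degree of $E$ over the field generated by the $\gamma_{eiK}$ with $2\le K\le K_0$ is nonincreasing in $K_0$, so it is eventually constant. For such a $K_0$, the $\gamma_{eiK}$ with $K>K_0$ are algebraically independent over the field generated by $E$ and the lower coefficients. In characteristic zero, derivations extend to field extensions. So for all $i\in S^e$ and $K>K_0$ there is a derivation $\delta$ of the field $\RR$ that equals $1$ on $\gamma_{eiK}$ and vanishes on $E$ and on all other coefficients.

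We let $\delta$ act on power series coefficient by coefficient. It obeys the chain rule $\delta(F(v))=(\delta F)(v)+\ip{\nabla F(v)}{\delta v}$ for series $v$ without constant term. Applying it to the equation $A^\top\sigma=0$ and to $h=\ip{\xi}{G(z(\xi))}$ gives
\begin{equation}\label{eq:delta}
\delta z=-K\xi_eu_i^{K-1}H^{-1}a_i,\qquad \delta h=\xi_eu_i^K.
\end{equation}

\paragraph{Step 2: Identities extend from the maximizers to the latent space.}
Let $F(z)=\sum_jF_j(\ip{v_j}{z})$ be a finite sum with $v_j\in\RR^r$ and with $F_j$ analytic near $0$. We claim that
\begin{equation}\label{eq:extend}
F(z(\xi))=0\text{ near }\xi^0\quad\Longrightarrow\quad F=0\text{ near }0.
\end{equation}
Include the entries of the $v_j$ in $E$, and put $\phi_i=\ip{\nabla F(z(\xi))}{H^{-1}a_i}$. Applying $\delta$ and using \eqref{eq:delta}, we get
\[
\xi_e\phi_iu_i^{K-1}\in\sum_j\RR[[\ip{v_j}{z(\xi)}]]\qquad\text{for $i\in S^e$ and all large $K$.}
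\]
Suppose that atom $i$ occurs in three environments $e,e',e''$ and that $\phi_i\ne0$. By Lemma~\ref{le:abel}(b), the differentials of $\xi_e\phi_i$, $\xi_{e'}\phi_i$ and $\xi_{e''}\phi_i$ are parallel to $du_i$. Then so are those of $\xi_{e'}/\xi_e$ and $\xi_{e''}/\xi_e$, which is absurd. Hence $\phi_i=0$ for $r$ independent atoms, and $\nabla F(z(\xi))=0$.

The partial derivatives of $F$ have the same form as $F$. By induction, all derivatives of $F$ vanish at $0$. This proves \eqref{eq:extend}.

\paragraph{Step 3: The two latent spaces are linearly related.}
The point $\alt z(\xi)$ is critical, and $\delta$ vanishes on $\alt A$ and $\alt c$. Therefore
\[
\xi_eu_i^K=\delta h=\delta\alt h\in\sum_{e',j}\xi_{e'}\,\RR[[\alt u_j]].
\]
By Lemma~\ref{le:abel}(a), for each $i$ there is a nonconstant $\alt u_{j(i)}$ with $du_i\wedge d\alt u_{j(i)}=0$. Thus $\alt u_{j(i)}=\chi_i(u_i)$ near $\xi^0$, where $\chi_i$ is analytic, $\chi_i(0)=0$ and $\chi_i'(0)\ne0$.

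Let $A'$ be the matrix with rows $\alt a_{j(i)}$. If $A'^\top w=0$, then $\sum_iw_i\chi_i(\ip{a_i}{z})$ vanishes along $z(\xi)$, and by \eqref{eq:extend} it vanishes for all $z$ near $0$. So the vector $(\chi_i(\ip{a_i}{z}))_i$ stays in the column space of $A'$. Its derivative at $0$ is $\mathrm{diag}(\chi_i'(0))A$, which has rank $r$. Hence $A'$ has rank $r$, and there is a local diffeomorphism $\varphi$ with
\[
\chi_i(\ip{a_i}{z})=\ip{\alt a_{j(i)}}{\varphi(z)}\quad\text{for all }i,\qquad \alt z(\xi)=\varphi(z(\xi)).
\]
Since $\mathrm{diag}(\chi_i'(0))A=A'D\varphi(0)$, any $r$ rows of $A'$ are independent. Choose linear coordinates in which the first $r$ rows of $A$, and those of $A'$, are the standard basis. Then $\varphi_k(z)=\chi_k(z_k)$, and
\[
\chi_n(\ip{a_n}{z})=\sum_{k\le r}A'_{nk}\,\chi_k(z_k),
\]
where all $A_{nk}$ and $A'_{nk}$ are nonzero. Applying $\partial_1\partial_2$ gives $\chi_n''=0$. Then every $\chi_k$ is linear, and so is $\varphi$.

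Change the competitor's coordinates so that $\alt z(\xi)=z(\xi)$. Now \eqref{eq:G}, \eqref{eq:extend} and analyticity give $G=\alt G$ on $\RR^r$.

\paragraph{Step 4: Identifiability of atoms and noise.}
Group the terms of $G^e-\alt G^e=0$ by the direction of their atom. Fix one direction. For each other direction, differentiate along a vector that is orthogonal to it but not to the fixed one. This shows that each group is a polynomial.

Since $\ell$ is not a polynomial, every $i\in S^e$ has a partner $\pi(i)\in\alt S^e$ with $\alt a_{\pi(i)}=\lambda_ia_i$, and
\[
\ell(x)-\alt\ell(\lambda_ix+\tau_{ei})\ \text{ is a polynomial},\qquad \tau_{ei}=\lambda_ib_{ei}-\alt b_{e\pi(i)}.
\]
Then $\alt\ell$ is not a polynomial either, so $\alt S^e=\pi(S^e)$. As atoms are pairwise non-parallel, $\pi$ is a bijection that does not depend on $e$.

For large even $K$ we have $\ell^{(K)}(x)=\lambda_i^K\alt\ell^{(K)}(\lambda_ix+\tau_{ei})$. This function is symmetric about $0$ and about $-\tau_{ei}/\lambda_i$, and it is not periodic. Hence $\tau_{ei}=0$. Setting $x=0$ for a large even $K$ with $\ell^{(K)}(0)\ne0$ shows that $\lambda=|\lambda_i|$ does not depend on $i$.

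Finally, $R(x)=\ell(x)-\alt\ell(\lambda x)$ is an even polynomial, and $\sum_{i\in S^e}R(\ip{a_i}{z}-b_{ei})$ is constant. If $R$ had degree $2l>0$, the leading term of this sum would be a nonzero multiple of $\sum_{i\in S^e}\ip{a_i}{z}^{2l}\ne0$. So $R$ is constant, and normalization gives $q(t)=\lambda\alt q(\lambda t)$. \qed

\subsection{Proof of Theorem~\ref{thm:values}}

(a) Fix $A$ such that any $r$ atoms are independent. We first show that for almost every $b$ and almost every $z$,
\begin{equation}\label{eq:inj}
G(z+w)=G(z)\quad\Longrightarrow\quad w=0.
\end{equation}
This statement depends only on $t_{ei}=\ip{a_i}{z}-b_{ei}$, so it suffices to prove it for almost every $t$.

For $w\ne0$, the set $J=\{i:\ip{a_i}{w}=0\}$ has fewer than $r$ elements. The vectors $w$ with a given $J$ lie in a space of dimension $r-|J|$. Since $\nu\ge r+1$, at least $r+1-|J|$ environments contain an atom outside $J$. For each of them,
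\[
G^e(z+w)-G^e(z)=\sum_{i\in S^e}\big(\ell_e(t_{ei}+\ip{a_i}{w})-\ell_e(t_{ei})\big)
\]
is a nonconstant analytic function of $(t_{ei})_{i\in S^e}$, because $g_e$ is not periodic. Different environments involve disjoint variables. So for fixed $w$, the solutions $t$ have codimension at least $r+1-|J|$. By (F1), applied on compact boxes, the solutions $(t,w)$ with $w\ne0$ have dimension at most $N-1$. Their projection to $t$ is null, which proves \eqref{eq:inj}.

Now take a competitor with the same noise and dictionary, and replace $\alt f$ by $\alt f\circ T$ with $T$ from Definition~\ref{def:id}. Its log-odds are then $G$ plus a constant vector. Let $z(x)$ and $\alt z(x)$ be the first $r$ latent coordinates of $x$ in the two models. The difference $G(\alt z(x))-G(z(x))$ is constant, and comparing the suprema of each coordinate shows that it is $0$. By \eqref{eq:inj}, $\alt z(x)=z(x)$ on a dense subset of $\mathcal X$, and by continuity everywhere.

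(b) The Jacobian of $G$ is the product of the $m\times n$ matrix $(s_{ei})$ with $A$. A nonzero minor of $(s_{ei})$ contains a matching of the same order, so the Jacobian has rank at most $\nu<r$. On an open set where its rank is constant, choose a nonzero, smooth, compactly supported vector field in its kernel. For a short time, the flow is a diffeomorphism $\phi\ne\mathrm{id}$ of $\RR^r$ with $G\circ\phi=G$.

Extend $\phi$ by the identity on the other $d-r$ coordinates. The model with mixing $f\circ\phi^{-1}$ and base distribution $\phi_*p$ generates the same datasets. If it had the same concept values, $\phi$ would be affine. But on $\RR^r$ it equals the identity outside a compact set and is not the identity. \qed

\subsection{Remaining proofs}

\begin{proof}[Proof of Lemma~\ref{le:examples}]
We use the elementary fact that exponentials of polynomials with pairwise nonconstant differences are linearly independent over $\mathbb C[t]$.

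(i) For disjoint sets, Assumption~\ref{as:trans} says exactly that no score is algebraic. An algebraic function that is meromorphic on $\mathbb C$ is rational. The logistic and hyperbolic secant scores are rescalings of $\tanh$, so they have infinitely many poles and are not algebraic. A finite Gaussian mixture $q$ is entire of order at most two. If $q'/q$ is rational, then $q$ has finitely many zeros, and Hadamard's factorization gives $q=Pe^Q$ with polynomials $P$ and $Q$. By the fact above, the mixture has a single component.

(ii) Let $g$ be the score of $q$. The Taylor coefficients of $g(\kappa_et)$ at $t=0$ are polynomials in $\kappa$. As in Step~3 of the proof of Lemma~\ref{le:dense}, either $t,g(\kappa_1t),\dots,g(\kappa_mt)$ are algebraically independent for almost every $\kappa$, or $P(\kappa,t,g(\kappa_1t),\dots,g(\kappa_mt))=0$ for a nonzero polynomial $P$. In the second case, substitute $\kappa_e=x_e/t$. This gives a nontrivial relation among $t$, the $x_e$ and the $g(x_e)$, where $t,x_1,\dots,x_m$ are independent variables. That is impossible when $g$ is not algebraic.

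(iii) With $\alpha=(1-\tau^{-2})/2\ne0$ and a constant $C>0$, the score is
\[
g(t)=-t\,\frac{1+C\tau^{-2}e^{\alpha t^2}}{1+Ce^{\alpha t^2}}.
\]
So $g(t-\beta_e)$ and $e^{\alpha(t-\beta_e)^2}$ generate the same field over $\RR(t)$. Choose the $\beta_e$ linearly independent over $\QQ$. Distinct monomials in these exponentials then have exponents with different linear coefficients, and the fact above gives algebraic independence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:perturb}]
The perturbation is even, entire and bounded on $\RR$, so $q$ is admissible. Fix $K$. The vectors formed by the first $K$ derivatives of $\cos(t/k)$ at $t=1$, for $k\ge1$, span $\RR^K$. Otherwise there would be polynomials $P,Q$, not both zero, with $P(x)\cos x+Q(x)\sin x=0$ at every $x=1/k$, and hence identically. So $(\ell'(1),\dots,\ell^{(K)}(1))$ has a density, and almost surely the derivatives of $\ell$ satisfy no polynomial relation with rational coefficients. A relation with real coefficients would make the Wronskian of its monomials vanish, and this would be a nontrivial relation with rational coefficients.

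Suppose that two sequences $\epsilon$ and $\epsilon'$ both give an $\ell$ with a periodic derivative. Then a high derivative of $\sum_k(\epsilon_k-\epsilon_k')\cos(t/k)$ is a difference of two periodic functions. Its frequencies cannot accumulate at $0$, so the two sequences eventually agree. The sequences that eventually agree with a given one have probability zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:limits}]
(a) The function $D=\max G-G$ is strictly convex, tends to infinity, and vanishes at a single point $z^*$. The map $z\mapsto D(z)(z-z^*)/|z-z^*|$, with $z^*\mapsto0$, is a homeomorphism of $\RR^r$ that turns $D$ into the Euclidean norm. So for any two dictionaries of rank $r$ there is a homeomorphism $\phi$ such that $\alt G\circ\phi-G$ is constant. Extend $\phi$ by the identity to $\RR^d$, and take $\alt f=f\circ\phi^{-1}$ and $\alt p=\phi_*p$.

(b) Up to constants, $G$ consists of $m$ quadratic polynomials. It is described by at most $m\binom{r+2}{2}$ coefficients, which are polynomials in $(A,b)$. Almost everywhere this polynomial map has locally constant rank, and there its fibers are manifolds of dimension at least $rn+N-m\binom{r+2}{2}>r(r+1)$. All points of a fiber generate the same datasets from the same $f$ and $p$. The parameters that give the same dictionary form finitely many orbits of the affine group of $\RR^r$, which has dimension $r(r+1)$. They cannot exhaust the fiber.
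\end{proof}

\end{document}
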